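# The Intrinsic AUC Limit Is NP-Hard for Two Cohorts or Four Ordered Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

For one dataset with categorical features and a binary outcome, the largest AUC that any model can reach is found by sorting. This is the intrinsic limit determination (ILD) algorithm of Michelucci et al. This paper determines how far that result extends. Every weighted pairwise AUC for ordered classes has an associated skew-symmetric matrix. If the matrix has rank two, sorting still works. In every other case, it is shown to be NP-complete even to decide whether a given model can be improved. The hard cases include the ordinary concordance index with four classes, and the mean AUC of one model on two binary datasets. Under the exponential time hypothesis, the exact limit requires time exponential in the number of distinct feature vectors. An approximation scheme with relative error complements these lower bounds. Finally, the largest volume under the ROC surface is shown to be NP-hard to compute from three classes on.

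## 1. Introduction

A search over models is easier to stop when the best attainable performance is known. Michelucci, Sperti, Piga, Venturini and Deriu [1] compute this value for a dataset with categorical features and a binary outcome. Their ILD algorithm groups observations with equal features into *buckets*, and exchanges neighbouring buckets for as long as the AUC increases. No model has a larger AUC on that dataset than the final order.

Two common situations lie just outside this result. The outcome may have several ordered levels, such as the stages of a disease. The AUC is then replaced by the concordance index, also called the multipartite AUC. Alternatively, the outcome may be binary, but one model has to serve two hospitals and is judged by the mean of its two AUCs.

The strongest positive result is due to Uematsu and Lee [2]. They give the optimal score in closed form for three classes, and for more classes when the misranking costs satisfy a scale condition. Lukasik et al. [3] note that no tractable formula is available for general costs. Indeed, pairwise comparisons of buckets can be cyclic, as with nontransitive dice [4]. For the volume under the ROC surface, optimal scores are known under a monotone likelihood ratio assumption [5].

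Cyclic comparisons do not by themselves exclude an efficient algorithm, and the known hardness results do not apply to a fixed number of classes. Ordering items under arbitrary pairwise preferences is NP-hard [6], but with $K$ classes the preference matrix has rank at most $K$. The closest lower bound is that of Leipold and Vallentin [7]. They show that ordering vectors to maximise the sum of their symplectic products is NP-hard, in a dimension that grows with the number of vectors. At the other extreme, Rajkumar, Veerathu and Mir [8] solve the feedback arc set problem for tournaments of rank two. The hardness of AUC maximisation over linear models [9] comes from restricting the model, whereas here all models are allowed.

Three results are proved below.

Firstly, all weighted pairwise AUCs are classified. Whenever the associated matrix has rank above two, the limit is NP-hard to compute and has no subexponential algorithm under the exponential time hypothesis. The proof lowers the dimension needed for hardness of the ordering problem from unbounded to four, the smallest possible value. To the best of our knowledge, hardness was not previously known for any fixed number of classes.

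Secondly, the excess of the limit over $1/2$ is approximated within a factor $1-\varepsilon$ in time $2^{O(1/\varepsilon)}$ times a polynomial. The dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP.

Thirdly, for the volume under the ROC surface the restriction in [1] to two classes cannot be relaxed at all unless P = NP.

Section 2 fixes the notation and Section 3 expresses the AUC through a skew-symmetric form. Section 4 proves the lower bound and Section 5 gives the approximation scheme. Section 6 works through a small dataset, and Section 7 concludes. The ROC surface is treated in Appendix A.

## 2. Mathematical Notation and Aggregated Datasets

A dataset is a list of $M$ observations, each with categorical features and a class in $\{1,\dots,K\}$. The number of classes $K$ is fixed. Class $a$ has $M_a>0$ observations, and the dataset is *balanced* if all the $M_a$ are equal.

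**Definition 2.1.** A *bucket* is the set of observations with a given feature vector. The number of non-empty buckets is $N_B$. Bucket $j$ is described by its vector of class counts $m^{[j]}\in\mathbb N_0^K$. A *model* $s$ assigns a real score $s_j$ to each bucket.

Every list of $N_B$ count vectors arises from a dataset with $\lceil\log_2N_B\rceil$ binary features. The input is always the list of observations, so no hardness result below relies on exponentially large counts.

With the usual half credit for ties, the AUC between classes $a<b$ is

$$
\mathrm{AUC}_{ab}(s)=\frac1{M_aM_b}\sum_{i,j}m^{[i]}_am^{[j]}_b\,\frac{1+\operatorname{sgn}(s_j-s_i)}2 .
$$

**Definition 2.2.** Fix integer weights $c_{ab}\ge0$ for $a<b$, not all zero. The *weighted AUC* and its *intrinsic limit* are

$$
A_c(s)=\frac1Q\sum_{a<b}c_{ab}M_aM_b\,\mathrm{AUC}_{ab}(s),\qquad A_c^*=\max_sA_c(s),
$$

where $Q=\sum_{a<b}c_{ab}M_aM_b$.

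The case $K=2$ is the setting of [1]. Two further cases are of particular interest.

- **Concordance index.** All weights equal $1$.
- **Two cohorts.** Classes 1 and 2 are the negatives and positives of a first binary dataset, and classes 3 and 4 are those of a second. The weights are $c_{12}=c_{34}=1$ and zero otherwise. On balanced data, $A_c$ is the mean of the two ordinary AUCs. The cohort is not a feature, so the same scores are used in both.

The exponential time hypothesis (ETH) states that, for some $\eta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\eta n})$. Two standard facts about the independence number $\alpha(G)$ of a graph $G=(V,E)$ will be used. Deciding whether $\alpha(G)\ge k$ is NP-complete [10]. Under ETH, $\alpha(G)$ cannot be computed in time $2^{o(|V|+|E|)}$ [11].

## 3. Mathematical Framework

### 3.1. The AUC as a skew-symmetric form

For $x,y\in\mathbb R^K$ put

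$$
\Omega(x,y)=\sum_{a<b}c_{ab}(x_ay_b-x_by_a).
$$

Collecting the terms $(i,j)$ and $(j,i)$ in the definition of the AUC gives

$$
A_c(s)=\frac12+\frac{W(s)}{2Q},\qquad W(s)=\sum_{i,j:\ s_i<s_j}\Omega\big(m^{[i]},m^{[j]}\big).\tag{1}
$$

Write $W^*=\max_sW(s)$. An order of a group of tied buckets and its reverse add opposite amounts to $W$. Ties can therefore be broken without loss, and $W^*$ is attained by a strict order.

The rank of $\Omega$ is even and positive. It equals two exactly when all principal Pfaffians of order four vanish, that is, when

$$
c_{ab}c_{a'b'}-c_{aa'}c_{bb'}+c_{ab'}c_{ba'}=0\qquad\text{for all }a<b<a'<b'.\tag{2}
$$

This holds for $K\le3$, and for the weights $c_{ab}=b-a$. It fails for two cohorts and for the concordance index with $K\ge4$, where the left side equals $1$.

Let $\mathbf 1_a$ be the $a$-th unit vector and $\mathbf 1$ the all-ones vector. Let $a_0$ be the index of the first nonzero row of the matrix of $\Omega$. By skew-symmetry this row vanishes to the left of the diagonal, so it is nonnegative. Hence

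$$
\Omega(\mathbf 1_{a_0},x)\ge0\quad\text{for all }x\ge0,\qquad\Omega(\mathbf 1_{a_0},\mathbf 1)>0.\tag{3}
$$

### 3.2. Rank two

The next statement is essentially that of Uematsu and Lee [2]. Its short proof is included for completeness.

**Theorem 3.1.** *If $\Omega$ has rank two, an optimal model is found from the count vectors in $O(N_B\log N_B)$ arithmetic operations.*

*Proof.* Choose $b$ with $c_{a_0b}>0$, and put $\phi(x)=\big(\Omega(x,\mathbf 1_b),\,\Omega(\mathbf 1_{a_0},x)\big)$. Then

$$
c_{a_0b}\,\Omega(x,y)=\det(\phi(x),\phi(y)).
$$

Indeed, both sides are alternating forms on the two-dimensional space $\mathbb R^K/\ker\Omega$, and they take the same nonzero value at $(\mathbf 1_{a_0},\mathbf 1_b)$.

By (3), the points $\phi(m^{[j]})$ lie in the closed upper half-plane. Sort them by polar angle in $[0,\pi]$, placing zero vectors anywhere. Every term of (1) is then nonnegative, so each pair of buckets makes its largest possible contribution. ∎

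### 3.3. From four-dimensional vectors to datasets

All the remaining cases are reduced to a single form on $\mathbb R^4$:

$$
\omega(x,y)=x_0y_3-3x_1y_2+3x_2y_1-x_3y_0 .
$$

The next lemma removes the requirement that counts be nonnegative, provided that the vectors lie in an open half-space.

**Lemma 3.2.** *Suppose that $\Omega$ has rank at least four. Let $z^1,\dots,z^N\in\mathbb Z^4$ have $z^j_0>0$ and entries of absolute value at most $Z$. In time polynomial in $N$ and $Z$, one can construct a number $\kappa>0$ and a balanced dataset with $N$ buckets and all counts positive, such that*

$$
\Omega\big(m^{[i]},m^{[j]}\big)=\kappa\,\omega(z^i,z^j)\qquad\text{for all }i,j.
$$

*Proof.* Put $g_0=\mathbf 1$. By (3), there is a rational vector $g_3$ with $\Omega(g_0,g_3)=1$. On the $\Omega$-orthogonal complement of these two vectors, $\Omega$ has rank at least two. That complement therefore contains rational vectors $g_1,g_2$ with $\Omega(g_1,g_2)=-3$. The four vectors depend only on $c$.

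Let $\zeta=\sum_jz^j_0$ and $\bar z=\zeta^{-1}\sum_jz^j$, so that $\bar z_0=1$. For $z\in\mathbb R^4$ put $z^\circ=z-z_0\bar z$. Since $z^\circ_0=0$, bilinearity gives

$$
\omega(z,y)=z_0\,\omega(\bar z,y)-y_0\,\omega(\bar z,z)-3(z^\circ_1y^\circ_2-z^\circ_2y^\circ_1).
$$

Consequently, the linear map

$$
\Phi(z)=\lambda^2z_0\,g_0+\lambda z^\circ_1\,g_1+\lambda z^\circ_2\,g_2+\omega(\bar z,z)\,g_3
$$

satisfies $\Omega(\Phi(z),\Phi(y))=\lambda^2\omega(z,y)$. Moreover, $\sum_j\Phi(z^j)=\zeta\Phi(\bar z)=\zeta\lambda^2\mathbf 1$.

The entries of $\bar z$ are at most $Z$ in absolute value. Each entry of $\Phi(z^j)$ is therefore at least $\lambda^2-O(\lambda Z^2)$, which is positive for a suitable integer $\lambda=O(Z^2)$. Multiplying the vectors $\Phi(z^j)$ by $\zeta$ and by a common denominator of $g_1,g_2,g_3$ gives positive integer counts of polynomial size. ∎

## 4. The Lower Bound for Intrinsic Limit Determination

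The construction uses vectors of three sizes. The largest form a rigid frame. Each smaller vector has exactly two best positions in the frame, and so stores one bit. The interactions between the two smaller sizes then encode the edges of a graph.

### 4.1. Effect of inserting one vector

Let $v(t)=(1,t,t^2,t^3)$ and $e=(0,0,0,1)$. Then

$$
\omega(v(t),v(t'))=(t'-t)^3,\qquad\omega(x,e)=x_0 .
$$

For a *centre* $\mu$ and a *radius* $h$, define

$$
u(\mu,h)=v(\mu)-\tfrac{h^2}6v''(\mu)=\big(1,\ \mu,\ \mu^2-\tfrac{h^2}3,\ \mu^3-h^2\mu\big).
$$

Applying the operators $1-\frac{h^2}6\partial_\mu^2$ and $1-\frac{h'^2}6\partial_{\mu'}^2$ to $(\mu'-\mu)^3$ gives

$$
\omega\big(u(\mu,h),u(\mu',h')\big)=\theta\,(\theta^2-h^2-h'^2),\qquad\theta=\mu'-\mu.\tag{4}
$$

The *frame* consists of the vectors

$$
f_t=\int_{t-1}^tv(\tau)\,d\tau,\qquad t=1,\dots,T.
$$

For $t<t'$ one has $\omega(f_t,f_{t'})>0$, since it is the integral of $(\tau'-\tau)^3$ over a square on which $\tau\le\tau'$.

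Suppose that the frame is in its natural order. A further vector $z$ is in *slot* $t\in\{0,\dots,T\}$ if it is preceded by exactly $t$ frame vectors. Its total interaction with the frame is then

$$
P_z(t)=\sum_{k\le t}\omega(f_k,z)+\sum_{k>t}\omega(z,f_k)=P_z(0)+2\int_0^t\omega(v(\tau),z)\,d\tau .
$$

Since $v(\tau)=u(\tau,0)$, Equation (4) and the identity $\omega(v(\tau),e)=1$ yield

$$
P_{u(\mu,h)}(t)=\text{const}-\tfrac12\big((t-\mu)^2-h^2\big)^2,\qquad P_e(t)=\text{const}+2t.\tag{5}
$$

Thus the best slots for $u(\mu,h)$ are exactly $\mu-h$ and $\mu+h$, and a small multiple of $e$ tilts the choice between them. The use of a squared quadratic to single out two points is borrowed from the classical proof that cyclic polytopes are neighbourly [12].

### 4.2. Encoding a graph

Let $G$ be a graph on $\{1,\dots,n\}$, with $n\ge2$, and set $T=6n+2$. For each vertex $i$, and each edge $ij$ with $i<j$, put

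$$
u_i=u(6i,\,2),\qquad w_{ij}=u\big(3i+3j+1,\ 3(j-i)\big).
$$

The best slots of $u_i$ are $6i-2$ and $6i+2$. Those of $w_{ij}$ are $6i+1$ and $6j+1$.

Write $r=j-i$ and $d_l=3r-6l$. By (4),

$$
\omega(u_{i+l},w_{ij})=(1+d_l)\big((1+d_l)^2-9r^2-4\big).
$$

At the two ends of the edge this gives

$$
p_r:=\omega(u_i,w_{ij})=18r^2-3r-3\ge12,\qquad q_r:=\omega(u_j,w_{ij})=18r^2+3r-3\ge18.\tag{6}
$$

The numbers $d_1,\dots,d_{r-1}$ are symmetric about zero, and their squares sum to $3r(r-1)(r-2)$. The terms with $1\le l\le r-1$ therefore sum to

$$
9r(r-1)(r-2)-(r-1)(9r^2+3)=-(r-1)(18r+3).
$$

Adding $q_r$ gives

$$
\sum_{k=i+1}^j\omega(u_k,w_{ij})=18r.\tag{7}
$$

Now set $\Delta=12n^3$, $\delta=1/\Delta$ and $L=16\Delta^2T^{10}$. The *items* to be ordered are

$$
z^F_t=L^3f_t,\qquad z^V_i=L^2u_i+e,\qquad z^E_{ij}=Lw_{ij}-(3+\delta)e,\tag{8}
$$

one for each frame index, vertex and edge. For an order $\sigma$ of the items, let $S(\sigma)$ be the sum of $\omega(z,z')$ over all pairs in which $z$ precedes $z'$.

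**Definition 4.1.** For an independent set $I$ of $G$, the order $\sigma_I$ is built as follows.

1. The frame items are placed in their natural order.
2. The item $z^V_i$ is placed in slot $6i+2$ if $i\in I$, and in slot $6i-2$ otherwise.
3. The item $z^E_{ij}$ is placed in slot $6j+1$ if $i\in I$, and in slot $6i+1$ otherwise.
4. The edge items in a common slot $t$ are sorted by increasing $1/(\mu-t)$, where $\mu$ is the centre of the corresponding $w_{ij}$.

**Lemma 4.2.**

*(a) For every independent set $I$,*

$$
\big|S(\sigma_I)-S(\sigma_\varnothing)-8|I|L^3\big|\le L^3 .
$$

*(b) The maximum of $S$ over all orders is attained by some $\sigma_I$.*

*Proof.* **Separation of scales.** Expanding (8) bilinearly, and using $\omega(e,e)=0$, gives $S(\sigma)=\sum_{k=1}^6L^kS_k(\sigma)$. The coefficients collect the following interactions.

| Coefficient | Interactions |
|---|---|
| $S_6$ | $f$ with $f$ |
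| $S_5$ | $f$ with $u$ |
| $S_4$ | $f$ with $w$, and $u$ with $u$ |
| $S_3$ | $f$ with the multiples of $e$, and $u$ with $w$ |
| $S_2,\ S_1$ | all others |

Each of the vectors $f_t$, $u_i$, $w_{ij}$, $e$, $(3+\delta)e$ has entries in $\Delta^{-1}\mathbb Z$ of absolute value at most $T^3$. At most $T^2$ such vectors occur in (8), counted with repetition. Hence $S_k(\sigma)\in\Delta^{-2}\mathbb Z$ and

$$
\sum_k|S_k(\sigma)|\le\tfrac12T^4\cdot8T^6=4T^{10}.
$$

For any two orders and any $k$, it follows that

$$
\sum_{l<k}L^l\,|S_l(\sigma)-S_l(\sigma')|\le8T^{10}L^{k-1}=\frac{L^k}{2\Delta^2}.\tag{9}
$$

An order that maximises $S$ therefore maximises $(S_6,S_5,S_4,S_3)$ lexicographically.

**The first three coefficients.** The coefficient $S_6$ is maximal exactly when the frame is in its natural order. Given this, (5) shows that $S_5$ is maximal exactly when each $z^V_i$ is in slot $6i-2$ or $6i+2$.

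The vertex items are then in their natural order, so the interactions of $u$ with $u$ are constant. By (5) again, $S_4$ is then maximal exactly when each $z^E_{ij}$ is in slot $6i+1$ or $6j+1$.

Call an order with these three properties *admissible*. Every optimal order is admissible, and all admissible orders have the same $S_6$, $S_5$ and $S_4$.

**The coefficient $S_3$.** For an admissible order $\sigma$, let $R$ be the set of vertices $i$ whose item is in slot $6i+2$. Then

$$
S_3(\sigma)-S_3(\sigma_\varnothing)=8|R|-\sum_{ij}C_{ij},\tag{10}
$$

where the cost of an edge with $r=j-i$ is

$$
C_{ij}=\begin{cases}2p_r\,[i\in R]&\text{if its item is in slot }6i+1,\\[2pt]12r\delta+2q_r\,[j\in R]&\text{if its item is in slot }6j+1.\end{cases}\tag{11}
$$

Here $[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

To verify (10), note first that moving $z^V_i$ four slots to the right increases $P_e$ by $8$. This gives the term $8|R|$. Every other term of $S_3$ involves exactly one edge item. In $\sigma_\varnothing$, the item $z^E_{ij}$ is in slot $6i+1$, and the vertex items preceding it are $z^V_1,\dots,z^V_i$. There are two cases.

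- If it stays in slot $6i+1$, its terms change only when $i\in R$. In that case $z^V_i$ has moved past it, and the change is $-2p_r$.
- If it moves to slot $6j+1$, its multiple of $e$ contributes a change of $-12r(3+\delta)$, by (5). Passing $z^V_{i+1},\dots,z^V_j$ contributes $36r$, by (7). If $j\in R$, the last of these items is not passed, and $2q_r$ must be subtracted.

This proves (10) and (11).

**Part (a).** In $\sigma_I$ one has $R=I$. Since $I$ is independent, each edge costs $0$ or $12r\delta$. The total cost is at most $\binom n2\cdot12n\delta\le\frac12$. Together with (9) for $k=3$, this proves (a).

**Part (b).** Let $\sigma$ be optimal. Suppose that an edge $ij$ has both ends in $R$. By (6), its cost is at least $24$. Move $z^V_i$ to slot $6i-2$ and place $z^E_{ij}$ in slot $6i+1$. The term $8|R|$ falls by $8$, the cost of this edge falls to zero, and no other cost increases. Thus $S_3$ increases, a contradiction. Hence $R$ is independent.

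For an independent $R$, each edge has a unique cheaper slot in (11), namely the one chosen in Definition 4.1. Vertex items share their slots with no other item. So $\sigma$ can differ from $\sigma_R$ only in the order of edge items within a slot, and that order affects only their mutual terms.

Consider two edge items $z,z'$ in slot $t$, with centres $t+y$ and $t+y'$. Their radii are $|y|$ and $|y'|$, both nonzero. The terms involving $e$ in $\omega(z,z')$ cancel, so (4) gives

$$
\omega(z,z')=L^2(y'-y)(-2yy')=2L^2y^2y'^2\Big(\frac1{y'}-\frac1y\Big).
$$

Step 4 of Definition 4.1 makes all these terms nonnegative. Therefore $S(\sigma_R)\ge S(\sigma)$. ∎

### 4.3. Rank Theorem

Lemmas 3.2 and 4.2 combine to give the main result.

**Theorem 4.3 (Rank Theorem).** *Fix $K$ and the weights $c$. If condition (2) holds, $A_c^*$ is computed by sorting. If it fails, the following statements hold, even for balanced datasets in which every bucket contains every class.*

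1. *Given a dataset and a model $s$ with integer scores, it is NP-complete to decide whether $A_c(s)<A_c^*$. In particular, computing $A_c^*$ is NP-hard.*
2. *Under ETH, $A_c^*$ cannot be computed in time $2^{o(N_B)}M^{O(1)}$.*
3. *Unless P = NP, $A_c^*$ cannot be computed to additive error $\varepsilon$ in time polynomial in $M$ and $1/\varepsilon$. Under ETH, there is $\gamma>0$ such that this is also impossible in time $2^{\varepsilon^{-\gamma}}M^{O(1)}$.*

*Proof.* The first assertion is Theorem 3.1. Suppose that (2) fails, so that $\Omega$ has rank at least four.

For a graph $G=(V,E)$ with $n$ vertices, multiply the items (8) by $\Delta$. The resulting vectors are integral, have a positive first coordinate, and have entries bounded by a polynomial in $n$. Lemma 3.2 turns them, in polynomial time, into a dataset of the required kind with

$$
N_B=7n+2+|E|,\qquad M=n^{O(1)},\qquad W(\sigma)=\kappa\Delta^2S(\sigma)\ \text{ for every order }\sigma .
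$$

*Statement 1.* A better order is a certificate, so the problem is in NP. For hardness, take a graph $G_0$ and an integer $k$ with $1\le k\le|V(G_0)|$. Replace each vertex of $G_0$ by two non-adjacent copies, and each edge by the four edges between the corresponding copies. Then add an independent set $I_0$ of $2k-1$ new vertices, joined to all the others. Call the result $G$, and take $s=\sigma_{I_0}$.

If $\alpha(G_0)\ge k$, then $G$ has an independent set $I$ of size $2k$. By Lemma 4.2(a), $\sigma_I$ is strictly better than $s$.

If $\alpha(G_0)<k$, every independent set other than $I_0$ has size at most $2k-2$. By Lemma 4.2(a), $s$ is the best of the orders $\sigma_I$. By Lemma 4.2(b), it is optimal.

*Statement 2.* By Lemma 4.2, $\alpha(G)$ is the integer nearest to

$$
\frac{\max_\sigma S(\sigma)-S(\sigma_\varnothing)}{8L^3}.
$$

By (1), this number is determined by $A_c^*$. Since $N_B=O(|V|+|E|)$, the stated running time would contradict ETH.

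*Statement 3.* The value $W^*$ is an integer, so an approximation with $\varepsilon=1/(5Q)$ determines $A_c^*$ exactly. This proves the first claim. On the constructed datasets, $5Q\le n^C$ for a constant $C$. With $\gamma=1/(2C)$, the second running time would yield $\alpha(G)$ in time $2^{\sqrt n}n^{O(1)}$, contrary to ETH. ∎

Statement 1 implies that the room for improvement $A_c^*-A_c(s)$ cannot be approximated within any factor in polynomial time, unless P = NP.

Statement 2 is tight up to the constant in the exponent. The usual dynamic programme over subsets [13],

$$
W^*(\varnothing)=0,\qquad W^*(J)=\max_{j\in J}\Big(W^*(J\setminus\{j\})+\sum_{i\in J}\Omega\big(m^{[i]},m^{[j]}\big)\Big),
$$

computes the limit in time $2^{N_B}M^{O(1)}$.

## 5. Approximating the Intrinsic Limit

The constant model has $A_c=1/2$, so the meaningful quantity to approximate is $A_c^*-1/2$, or equivalently $W^*$. For arbitrary preference matrices, this advantage over chance can be approximated within a logarithmic factor [14], and within no constant factor under the Unique Games Conjecture [15]. Bounded rank permits a factor $1-\varepsilon$.

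The argument combines three known tools: comparison with the cut norm [14], a basis of maximal volume [16], and the guessing of partial sums followed by linear programming [17].

### 5.1. Normalisation

Let $D_{ij}=\Omega(m^{[i]},m^{[j]})$, and let $d\le K$ be the rank of $D$. Buckets with a zero row do not affect $W$ and are discarded. If none remains, every model is optimal. Otherwise, rescale $D$ and $W$ so that the row norms $\rho_i=\sum_j|D_{ij}|$ sum to $1$.

**Lemma 5.1.** *With this normalisation, $W^*\ge1/(8d)$. Moreover, vectors $a_i,b_j\in\mathbb Q^d$ can be computed in polynomial time such that*

$$
D_{ij}=\langle a_i,b_j\rangle,\qquad\|a_i\|_\infty\le\rho_i,\qquad\sum_j\|b_j\|_1=d.
$$

*Proof.* Fix coordinates on the row space of $D$. Among the normalised rows $D_i/\rho_i$, find by enumeration $d$ rows with the largest absolute determinant. Let $b_j$ list their $j$-th entries, and let $a_i$ list the coefficients of $D_i$ in this basis. Cramer's rule gives $\|a_i\|_\infty\le\rho_i$, which proves the second assertion.

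For the first, maximise the determinant over the whole $\ell_1$ unit ball of the row space instead. This gives a basis of unit vectors whose coordinate functionals have norm one (Auerbach's lemma). By the Hahn–Banach theorem, these functionals are represented by vectors $y^1,\dots,y^d$ with entries in $[-1,1]$. Hence

$$
1=\sum_i\|D_i\|_1\le\sum_{k=1}^d\|Dy^k\|_1 .
$$

By bilinearity, there are sign vectors $x,y$ with

$$
\frac1d\le x^{\mathsf T}Dy=\sum_{i<j}(x_iy_j-x_jy_i)D_{ij}.
$$

Divide the buckets into four groups according to $(x_i,y_i)$. The coefficient $x_iy_j-x_jy_i$ is $\pm2$ for four pairs of groups, and zero otherwise. So two distinct groups $J,J'$ satisfy $\sum_{i\in J,\,j\in J'}D_{ij}\ge1/(8d)$.

Give score $1$ to $J$ and score $2$ to $J'$. Give all other buckets score $0$ in one model and score $3$ in a second model. The average of the two values of $W$ is exactly the sum above. ∎

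### 5.2. The algorithm

Put $\ell=\lceil16d^2/\varepsilon\rceil$. A *fractional model* $\pi$ gives each bucket $i$ a probability vector $(\pi_{i1},\dots,\pi_{i\ell})$ over the scores $1,\dots,\ell$. Define

$$
X_t(\pi)=\sum_i\sum_{t'<t}\pi_{it'}a_i,\qquad Y_t(\pi)=\sum_j\pi_{jt}b_j,\qquad\overline W(\pi)=\sum_{t=1}^\ell\langle X_t(\pi),Y_t(\pi)\rangle .
$$

For an ordinary model, $\overline W$ equals $W$. Since $\langle a_i,b_i\rangle=D_{ii}=0$, the function $\overline W$ is affine in the probability vector of each single bucket.

**Algorithm 1.**

1. Enumerate all sequences $\hat X_1=0,\hat X_2,\dots,\hat X_\ell$ in $\ell^{-1}\mathbb Z^d$ with $\sum_t\|\hat X_{t+1}-\hat X_t\|_1\le2d$.
2. For each sequence, maximise $\sum_t\langle\hat X_t,Y_t(\pi)\rangle$ over the fractional models that satisfy $\|X_t(\pi)-\hat X_t\|_\infty\le1/(2\ell)$ for all $t$. This is a linear programme.
3. Among the solutions of the feasible programmes, keep one with the largest $\overline W$.
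4. For each bucket in turn, replace its probability vector by the single score that maximises $\overline W$. Return the resulting model.

**Theorem 5.2.** *For fixed $K$ and $c$ and any $0<\varepsilon<1$, Algorithm 1 runs in time $2^{O(1/\varepsilon)}M^{O(1)}$ and returns a model $s$ with*

$$
A_c(s)-\tfrac12\ \ge\ (1-\varepsilon)\big(A_c^*-\tfrac12\big).
$$

*Proof.* A sequence in Step 1 is specified by at most $d\ell$ integers whose absolute values sum to at most $2d\ell$. There are at most $2^{d\ell}\binom{3d\ell}{d\ell}\le2^{4d\ell}$ such sequences, which gives the running time.

Take an optimal strict order. Let $\tau_j<1$ be the sum of the $\rho_i$ over the buckets preceding $j$, and let $\pi^0$ give bucket $j$ the score $1+\lfloor\ell\tau_j\rfloor$. The only terms lost from $W^*$ belong to pairs that become tied. The predecessors of $j$ that are tied with it have total $\rho$-mass below $1/\ell$. By Lemma 5.1,

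$$
\overline W(\pi^0)\ge W^*-\frac1\ell\sum_j\|b_j\|_1=W^*-\frac d\ell .
$$

The increments of $X_t(\pi^0)$ have total $\ell_1$ norm at most $d$. Rounding each $X_t(\pi^0)$ to a nearest grid point adds at most $d$ to this total. The rounded sequence is therefore enumerated in Step 1, and $\pi^0$ is feasible for its programme.

Every fractional model satisfies $\sum_t\|Y_t(\pi)\|_1\le d$. On feasible points, the linear objective thus differs from $\overline W$ by at most $d/(2\ell)$. The solution kept in Step 3 consequently has $\overline W\ge W^*-2d/\ell$. Step 4 does not decrease $\overline W$, because $\overline W$ is affine in each bucket. Finally, $2d/\ell\le\varepsilon/(8d)\le\varepsilon W^*$ by Lemma 5.1, and (1) gives the claim. ∎

## 6. Application to a Two-Cohort Dataset

The failure of the sorting approach is already visible with eight observations.

| Bucket | Cohort 1, negative | Cohort 1, positive | Cohort 2, negative | Cohort 2, positive |
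|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 2 |
| 2 | 1 | 1 | 0 | 0 |
| 3 | 0 | 1 | 2 | 0 |

Here $Q=8$, and the comparisons form a cycle:

$$
\Omega(m^{[1]},m^{[2]})=1,\qquad\Omega(m^{[2]},m^{[3]})=1,\qquad\Omega(m^{[3]},m^{[1]})=3 .
$$

Listing buckets by increasing score, the orders $(1,2,3)$, $(2,3,1)$ and $(3,1,2)$ have $W=-1$, $3$ and $3$. Their reversals have the opposite values. The limit of the mean AUC is therefore $11/16$.

None of the direct uses of the ILD algorithm finds this value reliably. Run separately on the two cohorts, it gives $7/8$ and $1$, whose mean $15/16$ is not attainable. Run on the pooled data, it returns the order $(3,2,1)$, with mean AUC $9/16$. Exchanges of neighbouring buckets cannot improve the order $(1,2,3)$, although its mean AUC of $7/16$ is below chance.

## 7. Conclusions

Assuming P ≠ NP, the intrinsic limit can be computed exactly in polynomial time:

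- for the mean binary AUC on one cohort, but not on two;
- for the concordance index with at most three classes, but not with more;
- for a general weighted AUC if and only if condition (2) holds;
- for the volume under the ROC surface with two classes, but not with more (Appendix A).

For every weighted AUC, Theorem 5.2 still gives a model-independent upper bound to any fixed relative precision. The datasets built in Section 4 are large, and the AUC differences that encode the graph are inverse polynomial in their size. By Theorem 5.2, no polynomial reduction can produce a constant difference unless P = NP.

As in [1], the limit studied here belongs to the given dataset, and its estimation for an underlying population is a separate question. The optimal dependence on the precision also remains open. Under ETH it lies between $2^{\varepsilon^{-\gamma}}$ and $2^{O(1/\varepsilon)}$.

## Appendix A. Volume Under the ROC Surface

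**Definition A.1.** Draw one observation uniformly and independently from each class, and sort the $K$ observations by score, breaking ties uniformly at random. The *volume under the ROC surface*, $\mathrm{VUS}(s)$, is the probability that their classes appear in the order $1,\dots,K$.

For $K=2$ this is the AUC. As in Definition 2.1 and in [1], a model gives a single score to each bucket.

**Theorem A.2.** *For every fixed $K\ge3$, computing $\max_s\mathrm{VUS}(s)$ is NP-hard.*

*Proof.* Let $k_1,\dots,k_N$ be positive integers, written in unary, with sum $nB$ and $n\ge2$. It is NP-hard to decide whether they can be divided into $n$ groups of sum $B$, since this problem contains 3-Partition [10].

**The dataset.** Put $\nu=K-1\ge2$. For $r=1,\dots,n-1$, create a *marker* bucket whose count in class $j+1$ is

$$
g_r(j)=\nu(\nu-1)(n^2-r^2)+2(\nu-1)nr\,j-n^2j(j-1),\qquad j=0,\dots,\nu .
$$

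This expression is concave in $j$. Its values at the two ends are $\nu(\nu-1)(n^2-r^2)$ and $\nu(\nu-1)(n^2-(n-r)^2)$, so all the counts are positive. The first two factorial moments of the binomial distribution give

$$
\sum_{j=0}^\nu g_r(j)\binom\nu jt^j(1-t)^{\nu-j}=\nu(\nu-1)\big(n^2-(nt-r)^2\big).\tag{12}
$$

Let $\Gamma$ be the total number of marker observations, and put $\Lambda=3\cdot2^\nu\nu!\,B^2\Gamma^2$. For each $i$, create an *ordinary* bucket with count vector $\Lambda k_i\mathbf 1$. Each class then has $H=\Lambda nB$ ordinary observations, and the dataset has polynomial size.

**Counting tuples.** The quantity $U(s)=M_1\cdots M_K\,\mathrm{VUS}(s)$ is the expected number of correctly ordered tuples with one observation per class. Break ties by independent uniform keys, and split the tuples according to their number of marker observations.

The scores of ordinary observations have the same distribution in every class. The tuples with no marker observation therefore contribute $H^K/K!$ for every model.

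Let $x_r$ be the fraction of ordinary observations scored strictly below marker $r$, and $x_r'$ the fraction scored at most as high. After tie-breaking, the quantile $t_r$ of an observation of this marker, relative to the ordinary distribution, is uniform on $[x_r,x_r']$. Suppose that this observation has class $j+1$ and that the rest of the tuple is ordinary. Given $t_r=t$, the tuple is correctly ordered with probability

$$
\frac{t^j(1-t)^{\nu-j}}{j!\,(\nu-j)!}.
$$

At most $\Gamma^2(2H)^{\nu-1}$ tuples contain two or more marker observations. By (12),

$$
U(s)=U_0-\frac{\nu(\nu-1)H^\nu}{\nu!}\sum_{r=1}^{n-1}\mathbb E(nt_r-r)^2+\xi(s),\qquad0\le\xi(s)\le\Gamma^2(2H)^{\nu-1},
$$

where $U_0=H^K/K!+\nu(\nu-1)(n-1)n^2H^\nu/\nu!$.

**The two cases.** If the required division exists, list its groups one after another and place marker $r$ strictly between groups $r$ and $r+1$. Then $t_r=r/n$ for all $r$, and $U(s)\ge U_0$.

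Suppose that no division exists. Then, for every model, some marker fails to have $x_r=x_r'=r/n$. Otherwise the sets of ordinary buckets below the markers would be nested, with sums $B,2B,\dots,(n-1)B$, and would give a division. For such a marker, $nt_r-r$ is uniform on $[\beta/B,\beta'/B]$ for integers $\beta\le\beta'$ that are not both zero. Hence

$$
\mathbb E(nt_r-r)^2=\frac{\beta^2+\beta\beta'+\beta'^2}{3B^2}\ge\frac1{3B^2}.
$$

Since $H\ge\Lambda$, the subtracted term exceeds $\Gamma^2(2H)^{\nu-1}$, and $U(s)<U_0$.

Thus $\max_sU(s)\ge U_0$ if and only if the division exists. ∎
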